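# THE PRICE OF SLIDING: A CUBE-ROOT LAW FOR CONVEX RECOVERY OF LONG BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many extra Gaussian measurements does convex recovery need when the blocks of a sparse signal may start anywhere? We consider signals in $\mathbb R^M$ with at most $k=ps$ nonzero entries, arranged in runs of length at least $s$. Assume that $\rho=k/M$ stays away from 1 and that $\rho^2s$ and $p^4/M$ tend to infinity. We prove that the best convex regularizer needs

$$2k-\frac{k^2}{M}+\Big(\frac{(3\pi)^{2/3}}2+o(1)\Big)(1-\rho)^{4/3}p^{2/3}M^{1/3}$$

measurements for nonuniform recovery of the worst such signal. Aligned blocks incur no term of the last order. The lower bound covers every finite convex function chosen independently of the measurement matrix, and an explicit shift-invariant norm attains it.

## I. INTRODUCTION

Spectral bands, channel responses and genomic profiles are often supported on a few intervals whose endpoints are not known in advance. Suppose that such a signal $x\in\mathbb R^M$ is observed through $y=\Phi x$, where $\Phi\in\mathbb R^{n\times M}$ has i.i.d. centered Gaussian entries, and is estimated by

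$$\hat x=\arg\min_z f(z)\quad\text{s.t. }\Phi z=y \tag{1}$$

with a convex function $f$. Throughout, $m>p$ and $s$ are positive integers, and

$$M=ms,\quad k=ps,\quad \rho=\frac kM,\quad \tau=1-\rho,\quad n_0=2k-\frac{k^2}M,\quad \Delta=p^{2/3}M^{1/3}.$$

If $x$ occupies $p$ of $m$ fixed blocks of length $s$, the phase transition of the group lasso is at most $n_0+m$. The leading term $n_0$ is its classical long-block threshold [2], [3].

Buelga Sanchez, Gregoratti and Mestre [1] let the blocks slide, prescribing only their minimum length. We ask what this freedom costs when $f$ is chosen as well as possible. One might expect about $\log s$ extra measurements per block, since that many bits describe an offset. At fixed density $\rho$, the answer is instead of order $s^{1/3}$ per block. More precisely, in the regime

$$\limsup\rho<1,\qquad \rho^2s\to\infty,\qquad p^4/M\to\infty, \tag{2}$$

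the optimal number of measurements is

$$n_0+(\kappa+o(1))\,\tau^{4/3}\Delta,\qquad \kappa=\tfrac12(3\pi)^{2/3}\approx2.231. \tag{3}$$

The last two conditions in (2) are equivalent to $\Delta\gg m$ and $\Delta\gg\sqrt M$. They say that the new term exceeds both the correction for aligned blocks and the general bound on the width of a phase transition [4]. If also $\rho\le1/3$, a term of order $\Delta$ is necessary even when all blocks have length exactly $s$.

The norm derived in [1] follows the atomic-norm approach of [5] and is a latent group lasso [6] over sliding windows. The measurement bound given there is at least $2k\log(\mathrm eM/k)$. The bound stated in [7] for general overlapping groups exceeds $2k$. The $(K,C)$-model of [8] contains our signals, and its guarantees hold up to constant factors. The latent optimally partitioned penalty [9] adapts to unknown blocks, and [10] studies the partition that it selects. We know of no earlier second-order result for unknown block boundaries.

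Optimization over all convex regularizers is studied in [11]. That paper mentions the worst-case statistical dimension as a possible criterion, but treats criteria based on uniform recovery. Leading-order barriers for convex penalties under i.i.d. priors appear in [12].

Our norm belongs to the family of $l_2$ relaxations of submodular functions [13] and refines the penalty of [9]. The constant $\kappa$ comes from the energy of the Brownian taut string, studied in [14] and computed in [15]. Our upper bound also borrows from [15] the idea of integrating truncated variations over the drift.

## II. SIGNAL DESCRIPTION AND AN ADAPTED NORM

As in [1], indices lie on the cycle $\mathbb Z_M$. The *runs* of a proper subset $A$ are its maximal arcs, and $r(A)$ is their number. We write $z(A)=\sum_{j\in A}z_j$. Products and squares of vectors are entrywise, and scalars also denote constant vectors.

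**Definition 1.** The class $\Sigma$ consists of the vectors whose support has at most $k$ elements and has all its runs of length at least $s$. The class $\Sigma^-$ requires the support to be a union of $p$ disjoint arcs of length $s$. The class $\Sigma^+$ allows any support with at most $k$ elements and at most $p$ runs.

Thus $\Sigma^-\subset\Sigma\subset\Sigma^+$. The class $\Sigma$ is the model of [1], and $\Sigma^+$ is the cyclic version of the model of [8].

**Definition 2.** For $b\ge64$, put $\varepsilon=b^{-1/3}$ and $\beta(t)=\min\{t,\ \varepsilon(b+t),\ b\}$. Let $F(\mathbb Z_M)=M$ and, for proper subsets,

$$F(A)=\sum_{I\text{ run of }A}\big(|I|-\beta(|I|)\big).$$

With $\mathcal U=\{u\in\mathbb R^M:\ u(\mathbb Z_M)=M,\ u(A)\ge F(A)\text{ for all }A\}$, define

$$\|x\|_b=\max_{u\in\mathcal U}\sum_j|x_j|\sqrt{u_j}. \tag{4}$$

The constraints for singletons say that $u\ge0$, and $1\in\mathcal U$. Hence (4) is a norm. It is invariant under cyclic shifts.

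### II-A. A Compact Expression

A vector $u\ge0$ belongs to $\mathcal U$ if and only if there are $Y\in[0,b]^M$ and $Z\in[0,\varepsilon b]^M$ with

$$u_j=1+Y_j-Y_{j-1},\qquad u_j\ge1-\varepsilon+Z_j-Z_{j-1}.$$

Sufficiency follows by summing over an arc. For necessity, take for $Y$ a translate of the partial sums of $u-1$. Take $Z_j=\varepsilon b+\min_I(u-1+\varepsilon)(I)$, where $I$ is empty or is an arc ending at $j$. So (4) is a second-order cone program of size $O(M)$.

The minimax theorem also gives

$$2\|x\|_b=\inf_{\sigma>0}\Big\{\sum_jx_j^2/\sigma_j+\max_{u\in\mathcal U}\langle\sigma,u\rangle\Big\}.$$

With only the constraint involving $Y$, the last maximum would be $\sum_j\sigma_j+\frac b2\sum_j|\sigma_{j+1}-\sigma_j|$, which gives the Lagrangian form of the penalty in [9], [10]. The constraint involving $Z$ serves to control short gaps between blocks.

### II-B. Subgradients

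The function $F$ is supermodular. Indeed, adding a point between runs of lengths $l,l'\ge0$ increases it by

$$1+\beta(l)+\beta(l')-\beta(l+l'+1).$$

By concavity of $\beta$, this is nonnegative and nondecreasing in $l$ and $l'$. Adding the last point of the cycle increases $F$ by $1+\beta(M-1)$, which is at least as large.

We use two standard facts about base polytopes such as $\mathcal U$ [16]. The *tight* sets of a point $u$, those with $u(A)=F(A)$, are closed under union and intersection. Also, by the greedy algorithm, every chain of sets is tight at some point of the polytope.

The *gaps* of a signal are the runs of the complement of its support. For a gap $J$, put

$$\mathcal U_J=\{u\in\mathbb R^J:\ u(J)=F(J),\ u(A)\ge F(A)\text{ for all }A\subset J\}.$$

**Lemma 1.** *Let $x$ have support $S\notin\{\emptyset,\mathbb Z_M\}$, and let $u^*$ attain (4). Then $u^*(S)\le|S|+b\,r(S)$. Suppose that $\xi_j=\operatorname{sgn}(x_j)\sqrt{u_j^*}$ on $S$, and that on each gap $J$ we have $\xi^2\le u^J$ for some $u^J\in\mathcal U_J$. Then $\xi$ is a subgradient of $\|\cdot\|_b$ at $x$.*

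*Proof.* For $i\notin S$ and $j\in S$, moving mass from $u_i^*$ to $u_j^*$ would increase (4). So some tight set $A_{ij}$ contains $i$ but not $j$. It follows that $S^c=\bigcup_i\bigcap_jA_{ij}$ is tight, and $u^*(S)=|S|+\sum_J\beta(|J|)$.

Let $u$ equal $u^*$ on $S$ and $u^J$ on each gap. For every $A$,

$$\begin{aligned}u(A)&=u^*(A\cup S^c)+u(A\cap S^c)-F(S^c)\\&\ge F(A\cup S^c)+F(A\cap S^c)-F(S^c)\ge F(A).\end{aligned}$$

Thus $u\in\mathcal U$. Hence $\langle\xi,z\rangle\le\|z\|_b$ for all $z$, with equality at $z=x$. ∎

## III. NUMBER OF MEASUREMENTS FOR PERFECT RECOVERY

For a class $\mathcal C$, let $n^*(\mathcal C)$ be the least $n$ with the following property: for some deterministic convex $f:\mathbb R^M\to\mathbb R$, each $x\in\mathcal C$ is the unique solution of (1) with probability at least $1/2$.

Let $g$ be a standard Gaussian vector. Define the normal cone, and the statistical dimension of the tangent cone, by

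$$\mathcal N_f(x)=\{w:\langle w,z-x\rangle\le0\text{ whenever }f(z)\le f(x)\},\qquad \delta(f,x)=\mathbb E\operatorname{dist}^2(g,\mathcal N_f(x)).$$

We rely on two known results.

**Proposition 1** ([4, Theorem II]). *Let $0<\eta<1$ and $c_\eta=\sqrt{8\log(4/\eta)}$. The probability that $x$ is the unique solution of (1) is at least $1-\eta$ if $n\ge\delta(f,x)+c_\eta\sqrt M$. It is at most $\eta$ if $n\le\delta(f,x)-c_\eta\sqrt M$.*

**Proposition 2** ([15, Theorem 1.1 and Section 7.2]). *Let $W$ be a standard Brownian motion. Let $E_T$ be the infimum of $\int_0^Th'(t)^2dt$ over absolutely continuous $h$ with $h(0)=0$, $h(T)=W(T)$ and $|h-W|\le1/2$ on $[0,T]$. Then $E_T/T\to\pi^2/6$ in probability as $T\to\infty$.*

Proposition 1 gives

$$n^*(\mathcal C)=\inf_f\sup_{x\in\mathcal C}\delta(f,x)+O(\sqrt M). \tag{5}$$

The same holds with any fixed success probability in $(0,1)$. Under (2), the error in (5) is $o(\Delta)$.

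**Theorem 1.** *Along any sequence of parameters satisfying (2), both $n^*(\Sigma)$ and $n^*(\Sigma^+)$ are given by (3). The norm $\|\cdot\|_b$ attains (3) for*

$$b=\Big(\frac{\pi^2\tau M}{3p}\Big)^{1/3}. \tag{6}$$

**Theorem 2.** *If (2) holds and $\rho\le1/3$, then eventually*

$$n_0+\Delta/30\le n^*(\Sigma^-)\le n_0+(\kappa+o(1))\tau^{4/3}\Delta.$$

For comparison, take the group lasso on a partition into arcs $G$ of length $L$, and suppose that the active groups cover $K$ coordinates. Use the normal vector with blocks $\tau\sqrt L\,x_G/\|x_G\|_2$ on active groups and $\tau\sqrt L\,g_G/\|g_G\|_2$ on the others. Since $\mathbb E\|g_G\|_2\ge\sqrt L-1/(2\sqrt L)$,

$$\delta\le n_0+2\tau(K-k)+\tau M/L. \tag{7}$$

For aligned blocks and $L=s$, this is at most $n_0+m$. For sliding blocks we have $K\le k+2pL$, and a grid with $L\asymp\sqrt{M/p}$ gives only $n_0+O(\sqrt{pM})$.

### III-A. The Upper Bound

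Take $b$ from (6), so that $b\to\infty$. In this subsection, implied constants depend only on a positive lower bound for $\tau$. For a sequence $X$ on a proper arc $J$ of length $L$, define its truncated variation

$$U(X,c)=\max_{A\subset J}\,[X(A)-c\,r(A)].$$

The next estimate uses a classical exponential-moment argument for queues.

**Lemma 2.** *Let $a,\theta,c>0$ and $\mu=|\theta-a|>0$. Let $X=\pm(\theta g^2-a)$, with the sign that makes the mean negative. Then*

$$\mathbb E\,U(X,c)\le\frac{L\mu}{e^{\gamma c}-1},\qquad \gamma=\frac{\mu}{a\max\{a,\theta\}}.$$

*Proof.* Put $z=\gamma a\in(0,1)$. We have $\mathbb Ee^{\gamma X_j}\le1$. For $\theta<a$ this is the inequality $e^{-2z}\le1-2z+2z^2$, and for $\theta>a$ it is $e^{2z}\le(1+z)/(1-z)$.

Let $Q_j$ be $Q_{j-1}+X_j$ clipped to $[0,c]$. This is a Feller chain on a compact interval, so we may start it from a stationary law. Write $Q_j=Q_{j-1}+X_j-P_j+P_j'$, where $P_j\ge0$ is the overflow and $P_j'\ge0$ is the underflow.

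Every arc $I$ satisfies $X(I)\le c+P(I)$, so $U(X,c)\le P(J)$. Stationarity gives $\mathbb EP'_j=\mathbb EP_j+\mu$. Moreover,

$$e^{\gamma(Q_{j-1}+X_j)}-e^{\gamma Q_j}\ge\gamma\,(e^{\gamma c}P_j-P'_j),$$

and the left side has nonpositive mean. Hence $(e^{\gamma c}-1)\mathbb EP_j\le\mu$. ∎

**Lemma 3.** *For a gap $J$ of any length $L$, put $e_J=\min_{u\in\mathcal U_J}\sum_{j\in J}(|g_j|-\tau\sqrt{u_j})_+^2$. Then*

$$\mathbb E\,e_J\le\rho^2L+\tau\rho b+\frac{\tau\pi^2L}{6b^2}+O\Big(\varepsilon b+\frac{\varepsilon L}{b^2}\Big).$$

*Proof.* *Step 1: level sets.* For $A\subset J$ and $\theta\ge0$, let

$$\phi(A)=F(J)-F(J\setminus A)=|A|-\beta(L)+\sum_{I\text{ run of }J\setminus A}\beta(|I|),$$

$$D_\theta=\max_{A\subset J}\,[\theta g^2(A)-\phi(A)].$$

The function $\theta\mapsto D_\theta$ is convex and nondecreasing, and $D_0=0$. We have

$$(|g_j|-\tau\sqrt{u_j})_+^2=\sup_{\lambda_j\ge0}\Big[\frac{\lambda_jg_j^2}{1+\lambda_j}-\tau^2\lambda_ju_j\Big].$$

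The bracket is concave in $\lambda$ and linear in $u$, and $\mathcal U_J$ is compact. So the minimum over $u$ and the supremum over $\lambda$ can be exchanged.

Given $\lambda$, choose $u\in\mathcal U_J$ at which all sublevel sets of $\lambda$ are tight. Then $u(A_t)=\phi(A_t)$ for $A_t=\{\lambda>t\}$, and the sum of the brackets equals

$$\int_0^\infty\big[(1+t)^{-2}g^2(A_t)-\tau^2\phi(A_t)\big]dt.$$

The substitution $\theta=\tau^{-2}(1+t)^{-2}$ yields

$$e_J\le\frac\tau2\int_0^{\tau^{-2}}D_\theta\,\theta^{-3/2}d\theta. \tag{8}$$

*Step 2: three bounds on $D_\theta$.* Put $\theta_0=1-2\varepsilon$, $\theta_1=1-\varepsilon/2$ and $R=U(1-\varepsilon-\theta_1g^2,\varepsilon b)$. Write

$$\theta g^2(A)-\phi(A)=\beta(L)+(\theta g^2-1)(J)+\sum_{I\text{ run of }J\setminus A}\big[(1-\theta g^2)(I)-\beta(|I|)\big].$$

Sort the runs $I$ by the term that attains the minimum defining $\beta(|I|)$. Those with $\beta(|I|)=|I|$ contribute at most zero. For $\theta\ge\theta_1$, those with $\beta(|I|)=\varepsilon(b+|I|)$ contribute at most $R$ in total. Therefore, for $\theta\ge\theta_1$,

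$$D_\theta\le b+R+(\theta g^2-1)(J)+U(1-\theta g^2,b), \tag{9}$$

$$D_\theta\le2b+R+U(\theta g^2-1,b). \tag{10}$$

Here (10) follows from (9) by passing to complements, since $r(J\setminus A)\ge r(A)-1$.

For the third bound, note that adding to $A$ a run $I$ of $J\setminus A$ with $\beta(|I|)=|I|$ leaves $\phi(A)$ unchanged. So some maximizer $A$ has no such run. For the remaining runs, $\beta(|I|)=\varepsilon b+\omega(|I|)$, where $\omega(t)=\min\{\varepsilon t,(1-\varepsilon)b\}$. Subadditivity of $\omega$ gives $\beta(L)\le\varepsilon b+\varepsilon|A|+\sum_I\omega(|I|)$. Thus $\phi(A)\ge(1-\varepsilon)|A|+\varepsilon b(r(A)-2)$, and

$$D_{\theta_0}\le2\varepsilon b+U(\theta_0g^2-1+\varepsilon,\varepsilon b). \tag{11}$$

*Step 3: integration.* By Lemma 2, the variables $R$, $U(\theta_1g^2-1,b)$ and the last term of (11) all have mean $O(Le^{-b^{1/3}/2})=O(\varepsilon L/b^2)$.

On $[0,\theta_0]$, use $D_\theta\le\theta D_{\theta_0}/\theta_0$ and (11). On $[\theta_0,\theta_1]$, use $D_\theta\le D_{\theta_1}$ and (10). These two ranges contribute $O(\varepsilon b+\varepsilon L/b^2)$ to the mean of the integral in (8).

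Up to an error of the same order, (10) and Lemma 2 bound the contribution of $[\theta_1,1]$ by

$$L\int_0^\infty\frac{z\,dz}{e^{bz}-1}=\frac{\pi^2L}{6b^2}.$$

On $[1,\tau^{-2}]$, use (9) and Lemma 2, and substitute $z=1-1/\theta$ in the last term. Apart from $R$, the contribution is at most

$$2\rho b+\frac{2\rho^2L}{\tau}+L\int_0^{1-\tau^2}\frac{z(1-z)^{-3/2}}{e^{bz}-1}dz.$$

Splitting at $z=\varepsilon$ bounds the last integral by $(1+O(\varepsilon))\pi^2/(6b^2)$. Add the contributions and multiply by $\tau/2$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* The case $x=0$ is trivial. Let $0\ne x\in\Sigma^+$ have support $S$. For every $\xi$ in Lemma 1 we have $\tau\xi\in\mathcal N_{\|\cdot\|_b}(x)$, and $\xi_S$ is deterministic. Optimizing $\xi$ on the gaps gives

$$\delta(\|\cdot\|_b,x)\le|S|+\tau^2(|S|+pb)+\sum_J\mathbb E\,e_J.$$

There are at most $p$ gaps, and their total length is $M-|S|$. After inserting Lemma 3, the coefficient of $|S|$ is $2\tau-O(b^{-2})>0$, so we may replace $|S|$ by $k$. Since $(1+\tau^2)k+\rho^2(M-k)=n_0$,

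$$\delta(\|\cdot\|_b,x)\le n_0+(1+O(\varepsilon))\Big(\tau pb+\frac{\tau^2\pi^2M}{6b^2}\Big). \tag{12}$$

For the choice (6), the last parenthesis equals $\kappa\tau^{4/3}\Delta$. Now apply Proposition 1. ∎

### III-B. A Hard Signal for Every Regularizer

We turn to the lower bound. We maximize a weighted energy over the polar of a sublevel set of $f$. This gives a signal whose normal cone satisfies one quadratic inequality for each average of the weights.

**Lemma 4.** *Let $\mathcal W\subset[0,\infty)^M$ be compact, and suppose that $\operatorname{conv}\mathcal W$ contains a constant vector $\rho_0\in(0,1)$. For every convex $f:\mathbb R^M\to\mathbb R$ there is $w\in\mathcal W$, with support $S$, such that*

$$\sup_{\operatorname{supp}x=S}\delta(f,x)\ge|S|+\rho_0(M-|S|)-2+(1-\rho_0)\,\mathbb E\sup_\chi\sum_{j\notin S}\frac{g_j^2\chi_j}{1+\chi_j}. \tag{13}$$

*The last supremum is over all $\chi$ with $\rho_0+\chi\in\operatorname{conv}\mathcal W$ and $\chi=w-1$ on $S$.*

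*Proof.* The right side of (13) is at most $M$, which settles the case of constant $f$. Otherwise, let $\mathcal Q=\{f\le f(0)+1\}$. Its polar $\mathcal K$ is compact and differs from $\{0\}$. Choose $(w,\xi^*)\in\mathcal W\times\mathcal K$ to maximize $\langle w,\xi^2\rangle$. The maximum $\Lambda$ is positive, because $\rho_0\in\operatorname{conv}\mathcal W$.

Put $x=w\xi^*/\Lambda$. By the weighted Cauchy–Schwarz inequality, $\langle\xi,x\rangle\le1$ on $\mathcal K$, with equality exactly when $\xi_S=\xi^*_S$. Hence $x\in\partial\mathcal Q$ and

$$\mathcal N_f(x)=\{t\xi:\ t\ge0,\ \xi\in\mathcal K,\ \xi_S=\xi_S^*\}.$$

For such $\xi$ and any admissible $\chi$, we have $\langle\rho_0+\chi,\xi^2\rangle\le\Lambda=\langle w,\xi^2\rangle$. So every $z\in\mathcal N_f(x)$ satisfies

$$\sum_{j\notin S}\lambda_jz_j^2\le\|z_S\|_2^2,\qquad\lambda_j=\frac{\rho_0+\chi_j}{1-\rho_0}\ge0. \tag{14}$$

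Let $z$ be the projection of $g$ onto $\mathcal N_f(x)$. Then $z_S=a(g)e$, where $e=\xi_S^*/\|\xi_S^*\|_2$ and $a$ is 1-Lipschitz. Gaussian integration by parts gives $\mathbb E[a(g)\langle g_S,e\rangle]\le1$. Therefore

$$\delta(f,x)\ge|S|-2+\mathbb E\Big[\|z_S\|_2^2+\sum_{j\notin S}(g_j-z_j)^2\Big].$$

Now use (14) together with

$$\lambda_jz_j^2+(g_j-z_j)^2\ge\frac{\lambda_jg_j^2}{1+\lambda_j}=g_j^2\Big(\rho_0+\frac{(1-\rho_0)\chi_j}{1+\chi_j}\Big).$$

Both hold for all admissible $\chi$ at once. Thus $\delta(f,x)$ is at least the right side of (13).

The vector $x$ may vanish at some points of $S$. Perturb it within $\mathbb R^S$ and rescale, to obtain $x_i\in\partial\mathcal Q$ with support exactly $S$ and $x_i\to x$. Limits of normal vectors at the $x_i$ are normal at $x$. Fatou's lemma then gives $\liminf_i\delta(f,x_i)\ge\delta(f,x)$. ∎

### III-C. The Contribution of One Cell

For $0<v<1$, let

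$$\mathcal X(L,v)=\Big\{\chi\in\mathbb R^L:\ \sum_j\chi_j=0,\ \sum_{j=0}^L|\chi_{j+1}-\chi_j|\le2v\Big\},$$

where $\chi_0=\chi_{L+1}=0$. Its elements satisfy $|\chi_j|\le v$. Put

$$G(L,v)=\mathbb E\max_{\chi\in\mathcal X(L,v)}\sum_j\frac{g_j^2\chi_j}{1+\chi_j}.$$

**Lemma 5.** *There is a function $\Gamma$ such that $\liminf G(L,v)\ge\Gamma(B)$ whenever $L\to\infty$ and $v\sqrt L\to B\in(0,\infty)$, and such that*

$$\liminf_{B\to\infty}B^{-2/3}\Gamma(B)\ge\kappa.$$

*Proof.* Let $\zeta=g^2-1$, with partial sums $Y_j$. Summation by parts gives $|\sum_j\zeta_j\chi_j^2|\le4v^2\max_j|Y_j|=o_P(1)$. Also $\sum_j\chi_j^2\le Lv^2=O(1)$ and $\chi_j/(1+\chi_j)\ge\chi_j-\chi_j^2/(1-v)$. So the maximum defining $G$, which is nonnegative, is at least $V-o_P(1)$, where

$$V=\max_\chi\big[\langle\zeta,\chi\rangle-\|\chi\|_2^2\big]=\min_{a\in\mathbb R^L}\big[\|a\|_2^2+\max_\chi\langle\zeta-2a,\chi\rangle\big].$$

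The increment vectors of the elements of $\mathcal X(L,v)$ are exactly the vectors of $l_1$ norm at most $2v$ that annihilate affine sequences. With $A_j=a_1+\dots+a_j$, summation by parts and duality therefore give

$$\max_\chi\langle\zeta-2a,\chi\rangle=2v\min_{c_0,c_1}\max_{0\le j\le L}|Y_j-2A_j-c_0-c_1j|.$$

Let $W_L$ interpolate $Y_j/\sqrt{2L}$ linearly at the points $j/L$, and let $h$ interpolate $(2A_j+c_0+c_1j)/\sqrt{2L}$. This shows that $V\ge\Psi_{v\sqrt L}(W_L)$, where

$$\Psi_B(\omega)=\inf_{h,\,c\in\mathbb R}\Big\{\frac12\int_0^1(h'-c)^2+2\sqrt2\,B\|h-\omega\|_\infty\Big\}.$$

The functional $\Psi_B$ is Lipschitz in $\omega$, and $\Psi_{B'}\ge\min\{1,B'/B\}\Psi_B$. Donsker's theorem and Fatou's lemma prove the first claim with $\Gamma(B)=\mathbb E\Psi_B(W)$.

Next, let $E(t)$ be the infimum of $\int_0^1(h'-c)^2$ over $c\in\mathbb R$ and $\|h-W\|_\infty\le t/2$. By Brownian scaling, $E(t)$ has the law of the same infimum on $[0,T]$, with $T=t^{-2}$ and a tube of width 1. We compare this with $E_T$.

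- Optimizing $c$ lowers the energy by at most $(|W(T)|+1)^2/T=O_P(1)$.
- Fixing the endpoints raises $\|h'\|_{L^2}$ by at most $O_P(1)$. To see this, take a smooth $h_0$ in the tube over $[0,1]$, with $h_0(0)=0$ and depending only on $W|_{[0,1]}$. Replace $h(u)$ there by $(1-u)h_0(u)+uh(u)$. This costs at most $\|h_0'\|_{L^2}+1$. The other end is symmetric.

Proposition 2 now gives $t^2E(t)\ge\pi^2/6-o_P(1)$ as $t\to0$.

Finally, $\Psi_B(W)=\inf_t[E(t)/2+\sqrt2Bt]$. Substitute $t=uB^{-1/3}$. Since $E$ is monotone, it suffices to apply the last estimate on finite grids of values of $u$. We obtain

$$B^{-2/3}\Psi_B(W)\ge\min_{u>0}\Big[\frac{\pi^2}{12u^2}+\sqrt2\,u\Big]-o_P(1)=\kappa-o_P(1).$$

Taking expectations of these nonnegative variables proves the second claim. ∎

### III-D. The Lower Bound in Theorem 1

We now use sliding to make the vectors of Lemma 5 admissible in (13). Fix $T>0$ and an integer $d\ge2$, and put

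$$N=\lfloor\tau^{-2/3}\Delta/T\rfloor,\qquad \ell=M/N\sim T(\tau M/p)^{2/3}.$$

Under (2) we have $p\to\infty$, $\ell\to\infty$, $\ell=o(s)$, $\ell=o(\Delta)$ and $p=o(N)$. Divide the cycle into the $N$ *cells* $C_i=\mathbb Z\cap((i-1)\ell,i\ell]$. Define

$$N_0=\lfloor k/\ell\rfloor-2d,\qquad q=\Big\lfloor\frac{N_0}{\lceil s/\ell\rceil+2d}\Big\rfloor\sim p,$$

$$\rho_0=\frac{N_0}N,\qquad\rho_1=\frac{N_0-(2d+1)q}N,\qquad v=\frac{(1-1/d)\,q}{(1-\rho_1)N}.$$

Then $v\sqrt\ell\to B:=(1-1/d)T^{3/2}$, and in particular $v\to0$.

Let $\mathcal X$ be the set of vectors whose restriction to each cell $C_i$ lies in $\mathcal X(|C_i|,v)$. Let $\mathcal W$ consist of the vectors $1_S+\psi$ such that

- all runs of $S$ have length at least $s$, and $k-(4d+1)\ell\le|S|\le k$;
- $\psi\in\mathcal X$ vanishes on every cell that is not contained in $S$.

The set $\mathcal W$ is compact. Each $1_S+\psi$ is nonnegative and has support $S$.

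**Lemma 6.** *Eventually, $\rho_0+\chi\in\operatorname{conv}\mathcal W$ for every $\chi\in\mathcal X$.*

*Proof.* *Step 1: laws of the endpoints.* Extend $\chi$ and the cells periodically to $\mathbb Z$, and make all choices below periodic. Let $\chi^i=\chi1_{C_i}$. The positive and negative increments of $\chi^i/v$ have the same total mass, which is at most 1. Adding a common atom to both, we write $\chi^i/v$ as a difference of two distribution functions. Both laws are supported on integers within $\ell$ of $i\ell$. They have the same mean, because $\sum_j\chi_j^i=0$.

Mix each of them with weight $1/d$ of one common law, supported on two adjacent integers and chosen so that both means become $i\ell$. We obtain distribution functions $A_i,A_i'$ of laws with mean $i\ell$, supported within $d\ell$ of $i\ell$, such that

$$A_i-A_i'=(1-1/d)\,\chi^i/v. \tag{15}$$

*Step 2: a random support.* Choose integers $a_1<e_1<\dots<a_q<e_q<a_{q+1}=a_1+N$ with

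$$\sum_t(e_t-a_t)=N_0,\qquad e_t-a_t\ge\lceil s/\ell\rceil+2d,\qquad a_{t+1}-e_t>2d.$$

This is possible because $(N-N_0)/q\to\infty$. Draw a shift $i$ uniformly from $\{1,\dots,N\}$. Then draw $X_t\sim A_{a_t+i}$ and $X_t'\sim A'_{e_t+i}$, and let $S=\bigcup_t[X_t,X_t')$ modulo $M$. These arcs are disjoint and have length at least $s$. By periodicity, telescoping and (15),

$$\mathbb P(j\in S)=\frac1N\sum_{t=1}^q\sum_{i\in\mathbb Z}\big[A_{a_t+i}(j)-A'_{e_t+i}(j)\big]=\rho_0+(1-\rho_1)\chi_j.$$

Given $i$, the cells $C_h$ with $a_t+d<h-i<e_t-d$ for some $t$ are always contained in $S$. Let $\psi^{(i)}$ equal $\chi$ on these cells and zero elsewhere. Each cell is used for a fraction $\rho_1$ of the shifts. Hence

$$\mathbb E[1_S+\psi^{(i)}]=\rho_0+\chi.$$

*Step 3: the size constraint.* Fix $i$. The $2q$ endpoint laws form a point in a product of simplices, with one simplex for the allowed range of each endpoint. The vector $\mathbb E[1_S\mid i]$ is an affine function of this point, and the point lies on the hyperplane $\mathbb E[\,|S|\mid i\,]=N_0\ell$.

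Write the point as a mixture of extreme points of this hyperplane section. Each of them lies on an edge of the product. The two vertices of such an edge are deterministic sets that differ in one endpoint, so both have size within $2d\ell$ of $N_0\ell$.

We may therefore change the conditional law of $S$, keeping $\mathbb E[1_S\mid i]$ and the ranges of the endpoints, so that always $k-(4d+1)\ell\le|S|\le k$. Then $1_S+\psi^{(i)}\in\mathcal W$. ∎

*Proof of the lower bound in Theorem 1.* Given $f$, take $w=1_S+\psi$ from Lemma 4. Every signal with support $S$ belongs to $\Sigma$, and

$$|S|+\rho_0(M-|S|)=n_0-O(d\ell)=n_0-o(\Delta).$$

The set $S$ has at most $p$ runs. So at least $(M-k)/(\ell+1)-2p=(1-o(1))\tau N$ cells are disjoint from it. On each of these cells, let $\chi$ be the maximizer in the definition of $G$. On all other cells, let $\chi=\psi$. This $\chi$ is admissible in (13) by Lemma 6. Lemma 5 now gives, uniformly in $f$,

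$$\sup_{x\in\Sigma}\delta(f,x)\ge n_0+\tau^2N\,\Gamma(B)-o(\Delta)=n_0+\Big(1-\frac1d\Big)^{2/3}\frac{\Gamma(B)}{B^{2/3}}\,\tau^{4/3}\Delta-o(\Delta).$$

Take the lower limit along the sequence, and then let $T\to\infty$ and $d\to\infty$. Together with (5), (12) and $\Sigma\subset\Sigma^+$, this proves the theorem. ∎

### III-E. Blocks of Length Exactly s

*Proof of the lower bound in Theorem 2.* Let $\mathcal W$ be the set of indicators of the supports in $\Sigma^-$, and put $\nu=p/M$. We first show that

$$|A_j-A_{j-1}|\le\nu\ \text{ for all }j\quad\Longrightarrow\quad(\rho+A_j-A_{j-s})_j\in\operatorname{conv}\mathcal W. \tag{16}$$

We use systematic sampling. Lay consecutive half-open segments of lengths $\alpha_j=\nu+A_j-A_{j-1}$ on a circle of length $p$. Place a uniformly rotated grid of unit spacing on the circle. Start a block at every $j$ whose segment contains a grid point. Any $s$ consecutive segments have total length at most $2\rho<1$, so this produces $p$ disjoint blocks. They cover $j$ with probability $\alpha_{j-s+1}+\dots+\alpha_j$, which proves (16).

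Apply Lemma 4 with $\rho_0=\rho$ to obtain $S$. Put $\ell=\lfloor(96\nu^2)^{-1/3}\rfloor$, so that $\ell\to\infty$ and $\ell=o(s)$. The set $\{j:j\notin S,\ j+s\notin S\}$ has at least $M/3$ points and at most $2p$ runs. It therefore contains at least $M/(6\ell)-2p$ disjoint arcs of $2\ell$ points.

On the $i$th arc, place the tent $t^i$ with values $\nu\min\{h,2\ell-h\}$, $1\le h\le2\ell$. Then $\|t^i\|_2^2\to1/144$. Set

$$Z_i=\sum_jt_j^i\,(g_j^2-g_{j+s}^2),\qquad A=\sum_i\operatorname{sgn}(Z_i)\,t^i,\qquad\chi_j=A_j-A_{j-s}.$$

The vector $\chi$ vanishes on $S$, and it is admissible in (13) by (16). Since $\|\chi\|_\infty\to0$, eventually $\chi_j/(1+\chi_j)\ge\chi_j-2\chi_j^2$. Also $\chi_j^2\le2A_j^2+2A_{j-s}^2$, and this bound is deterministic. Hence

$$\mathbb E\sum_j\frac{g_j^2\chi_j}{1+\chi_j}\ge\sum_i\big(\mathbb E|Z_i|-8\|t^i\|_2^2\big).$$

The variance of $Z_i$ tends to $1/36$. By the central limit theorem, each summand tends to $\frac16\sqrt{2/\pi}-\frac1{18}>\frac1{14}$. Since $M/\ell\sim96^{1/3}\Delta$ and $\tau\ge2/3$, inequality (13) gives

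$$\sup_{x\in\Sigma^-}\delta(f,x)\ge n_0+\Big(\frac{96^{1/3}}{126}-o(1)\Big)\Delta.$$

The constant exceeds $1/30$, and (5) completes the proof. ∎

## IV. NUMERICAL EXAMPLES

The table lists measurements per block in excess of $n_0/p$. The aligned column is the bound $\tau/\rho$ from (7). The sliding column is the leading term $\kappa\tau^{4/3}(s/\rho)^{1/3}$ from Theorem 1. The last column is $4\tau\sqrt{s/\rho}$, obtained by optimizing (7) for sliding blocks over a real grid length $L$.

| $\rho$ | $s$ | Aligned, group lasso | Sliding, best regularizer | Sliding, finer grid |
|---|---|---|---|---|
| 0.5 | $10^6$ | 1 | 112 | 2,828 |
| 0.5 | $10^9$ | 1 | 1,115 | 89,443 |
| 0.1 | $10^6$ | 9 | 418 | 11,384 |

These numbers are evaluations of formulas, not simulations. The relative error in (12) is only shown to be $O((p/M)^{1/9})$, so we make no claim about the accuracy of (3) for moderate block lengths.

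## V. CONCLUSION

In the regime (2), sliding blocks leave the first-order threshold $n_0$ attainable, but they force every convex regularizer to pay an additional $(\kappa-o(1))\tau^{4/3}p^{2/3}M^{1/3}$ measurements on some signal. The norm (4) pays no more than this to leading order, with no assumption on the amplitudes or on the separation of the blocks.

Equation (12) explains the exponent. Letting the weights deviate by $b$ along an arc costs order $b$ per block. Confining them to that deviation costs order $b^{-2}$ per coordinate.

We have not determined the sharp constant for blocks of length exactly $s$, or the second-order term when $\rho^2s$ stays bounded.
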